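# Matching with Finitely Many Prices: Identification, Minimax Rates and Oracle Efficiency in Separable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E(Y\mid V,Z,W)=h[V+g(Z),W]$, where $Y$ and $V$ have $q$ elements, $Z$ has $d\ge q$ elements, and $g$ and $h$ are unknown. This covers homothetically separable regressions, cost share systems, and additive random utility models. Matching estimators of $g$ rely on continuous variation in $V$. Here $V$ takes finitely many values. We assume an invertible link, Sobolev smoothness $p>2+(d+\dim W)/2$, densities bounded above and below, and that $g(Z)$ is sufficiently dispersed relative to $V$. Loss is integrated squared error on an interior region, up to location.

If $q\ge2$, the link has a symmetric Jacobian, and a rank condition holds, then two values of $V$ identify the model, and $g$ can be estimated at the rate available when $h$ is known. Optimizing behavior implies the symmetry. Logit and CES links satisfy the rank condition when the price changes are distinct and nonzero. Without symmetry, we find the minimax risk, up to constants, for every finite support that spans $\mathbb R^q$. Identification then takes $q+2$ values, and almost every choice of $q+4$ values gives the oracle rate. We also give a necessary and sufficient condition on the support for oracle efficiency.

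*JEL Codes:* C14, C25, D24.

*Keywords:* Discrete Regressor; Homothetic Separability; Matching; Minimax Risk; Multinomial Choice; Oracle Efficiency.

## 1 Introduction

Suppose we observe a $q$-vector $Y$ of outcomes, a $q$-vector $V$ of prices or scale variables, and covariates $Z\in[0,1]^d$ and $W\in[0,1]^{d_W}$, where $d\ge q$ and $W$ may be absent. The model is

$$R(v,z,w)=E(Y\mid V=v,Z=z,W=w)=h[v+g(z),w],\tag{1}$$

with both the index $g$ and the link $h$ unknown.

For $q=1$, equation (1) is the homothetically separable model of Lewbel and Linton (2007), with the homogeneous component in logarithms. For general $q$ it describes a system in which every index may depend on all of $z$. One example is multinomial choice. Alternative $i$ gives utility $v_i+g_i(z)+e_i$ relative to an outside option, $e$ has an unknown distribution and is independent of $(V,Z)$ given $W$, and $R$ lists the choice probabilities. Another example is a system of cost shares, with log relative input prices $v$ and factor augmenting technology $g(z)$. In both examples $h$ is a gradient in its first argument, by the Williams–Daly–Zachary theorem (McFadden 1981) and Shephard's lemma respectively.

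Lewbel and Linton show that $g$ can be estimated as well as if $h$ were known. They recover $g(z)-g(z')$ as the change in $v$ that offsets a move from $z$ to $z'$. This takes a continuum of values of $v$. Yet surveys span few price regimes, experiments post few prices, and some inputs come in whole units. With finitely many values, a match exists only when $g(z)-g(z')$ equals one of finitely many differences, so their identification condition fails.

We ask how much variation in $V$ their conclusion requires. Suppose that $V$ takes $J$ values. Under the overlap, smoothness and density conditions of Assumptions A and B, and for integrated squared error on an interior region, we prove the following.

1. If $q\ge2$, the link is a gradient, and a rank condition holds, then $J=2$ suffices. After a single change in prices, the index and the link (averaged over $w$) can each be estimated at the rate available when the other is known.
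2. For general links, the minimax risk is given by one arithmetic function of the support. The formula holds for every sample size and every spanning support, without logarithmic gaps.
3. For general links, the least $J$ giving the oracle rate for $g$ is $q+2$, $q+3$ or $q+4$, according to the size of $d$. We also find the least $J$ giving first order equivalence to the oracle estimator. A regular grid never identifies the model, however many points it has.

Continuous regressors underlie the results of Matzkin (1992, 1993), Lewbel (2000), Horowitz and Mammen (2007), and Jacho-Chávez, Lewbel and Linton (2010). Berry and Haile (2024) identify a vector index by matching choice probabilities across markets whose shocks vary continuously. For a discrete special regressor, Magnac and Maurin (2008) obtain bounds under weaker restrictions on the errors, while Lewbel, McFadden and Linton (2011) let the support grow dense with the sample.

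Several of our ingredients are known. Periodic failures of identification appear in Ridder (1990). D'Haultfœuille and Février (2015) obtain identification from dense orbits generated by a discrete instrument, and Theorem 1(a) adapts that idea. Allen and Rehbeck (2019) use symmetry to identify utility indices, given continuous regressors specific to each good. We have no such exclusion restrictions.

Small divisors are classical in conjugacy problems (Arnold 1961). Johnstone and Raimondo (2004) showed that they govern minimax rates in boxcar deconvolution, and De Canditiis and Pensky (2006) treat several channels. Those problems are linear and have a known singular basis. Here the basis is Fourier only in the coordinates defined by the unknown link.

## 2 Informal Description of the Estimators

Let the values of $V$ be $v_0=0,v_1,\dots,v_{J-1}$. Integrating out $w$, put $\bar h(t)=\int h(t,w)\,dw$ and $r_j(z)=\bar h[v_j+g(z)]$. With $\Lambda=\bar h^{-1}$,

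$$\Lambda(r_j(z))-\Lambda(r_0(z))=v_j,\qquad g(z)=\Lambda(r_0(z)).\tag{2}$$

These equations encode all chains of matches, and they are linear in $\Lambda$. For a candidate $L$ for $\Lambda$, define

$$\phi(t)=L(\bar h(t))-t,\qquad u_j(t)=\phi(t+v_j)-\phi(t).\tag{3}$$

The residual that $L$ leaves in (2) is exactly $u_j(g(z))$. The data can therefore force each $u_j$ to be small. The question is whether this forces $\phi$ to be nearly constant.

Suppose that $v_1,\dots,v_q$ are the coordinate vectors. Then $\phi$ is nearly periodic, and its Fourier coefficient at $k\in\mathbb Z^q\setminus\{0\}$ enters the residuals multiplied by a factor of order

$$\lambda_k=\max_j\operatorname{dist}(k^\top v_j,\mathbb Z).$$

With the conventions $\lambda_0=1$ and $1/0=\infty$, define

$$S(K)=\sum_{|k|_\infty<K}\lambda_k^{-2},\qquad \rho_n=\min_{K\in\{1,2,\dots\}}\Big\{K^{-2p}+\frac{S(K)}n\Big\},\qquad \delta_n=n^{-p/(2p+d)}.\tag{4}$$

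We will show that $\rho_n$ is the cost of not knowing the link. The ideal instruments are $e_k\circ\Lambda$, where $e_k(t)=\exp(-2\pi \mathrm i\,k^\top t)$. They are unknown, so we test each candidate $L$ against its own instruments $e_k\circ L$, multiplied by arbitrary smooth functions. The multipliers absorb the error in the instruments at all the frequencies needed to reject that candidate.

Symmetry works differently. If both $L$ and $\Lambda$ are gradients, then the Jacobian $D\phi$ obeys a linear restriction at each point. A match transports this restriction from $t\pm v_1$ to $t$. The three restrictions together can force $D\phi(t)$ to be a multiple of the identity. When $q\ge2$, only dilations and translations have this property.

## 3 Identification

Fix a compact convex set $\mathcal Y\subset[0,1]^q$ and an open convex set $\mathcal A$ whose closure is interior to $\mathcal Y$. Fix also a compact convex set $\mathcal A_0\subset\mathcal A$ with nonempty interior. We recover $\Lambda$ on $\mathcal A_0$, and $g$ on $\mathcal Z_0=\{z:r_0(z)\in\mathcal A_0\}$. Write $\mathcal C_s(t_0)=t_0+[-s,s]^q$.

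**ASSUMPTION A.**

A1. *$v_0=0$ and $\max_j|v_j|_\infty=1$. If the $v_j$ span $\mathbb R^q$, then $v_1,\dots,v_q$ are the coordinate vectors.*

A2. *The $r_j$ are continuous and take values in $\mathcal Y$. Equation (2) holds for a one-to-one $C^1$ map $\Lambda$ on $\mathcal Y$ with nonsingular Jacobian and inverse $\bar h$.*

A3. *The range of $r_0$ contains $\mathcal A$, and $\mathcal C_3(t_0)\subset\Lambda(\mathcal A)$ for every $t_0\in\Lambda(\mathcal A_0)$.*

A1 is a choice of coordinates. In the spanning case, take as a basis the $q$ points with the largest absolute determinant and apply Cramer's rule. A3 is the overlap condition. It reverses the usual large support assumption, since it asks that $V$ vary little relative to $g(Z)$.

Let $\Sigma(t)=D\bar h(t)$. For a $q\times q$ matrix $A$, put

$$\Gamma(t)A=\big(\Sigma(t+lv_1)A-A^\top\Sigma(t+lv_1)\big)_{l=-1,0,1}.$$

When $\Sigma$ is symmetric, we say that the *rank condition* holds at $t$ if $\Gamma(t)A=0$ only for multiples of the identity.

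**THEOREM 1.** *Let Assumption A hold.*

*(a) If the $v_j$ generate a dense subgroup of $\mathbb R^q$, then every $C^1$ solution $L$ of the first equation in (2) equals $\Lambda$ plus a constant on $\mathcal A_0$. Hence $g$ is identified on $\mathcal Z_0$ up to location. If the subgroup is not dense, and in particular if $J\le q+1$, identification fails.*

*(b) Let $q\ge2$ and $J=2$. Suppose that $D\Lambda$ is symmetric and that the rank condition holds on a dense subset of $\mathcal C_1(t_0)$ for each $t_0\in\Lambda(\mathcal A_0)$. Then every $C^1$ solution $L$ with symmetric Jacobian equals $\Lambda$ plus a constant on $\mathcal A_0$.*

**PROOF OF THEOREM 1.** For a solution $L$, each $u_j$ vanishes on $\Lambda(\mathcal A)$. Since $\mathcal A_0$ is connected, it suffices to show that $\phi$ is constant on each $\mathcal C_1(t_0)$.

(a) On $\mathcal C_3(t_0)$, the function $\phi$ agrees with a continuous $\mathbb Z^q$-periodic function. That function is invariant under every $v_j$, because $\mathcal C_1(t_0)$ contains a period cell. If the subgroup is dense, the function is constant.

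If the subgroup is not dense, Kronecker's theorem gives $\gamma\ne0$ with $\gamma^\top v_j\in\mathbb Z$ for all $j$. For small $\epsilon$, the map $\psi(t)=t+\epsilon\gamma\sin(2\pi\gamma^\top t)$ is a diffeomorphism that commutes with translation by each $v_j$. So $\psi\circ g$ and $h(\psi^{-1}(\cdot),w)$ generate the same $R$.

(b) The chain rule shows that

$$\Sigma\,D\phi=\Sigma\,(DL\circ\bar h)\,\Sigma-\Sigma\quad\text{is symmetric.}\tag{5}$$

Also $D\phi(t)=D\phi(t\pm v_1)$, so $\Gamma(t)D\phi(t)=0$. By the rank condition and continuity, $D\phi(t)=a(t)I$ on $\mathcal C_1(t_0)$. Thus $\phi_i$ depends only on $t_i$, and $a(t)=\phi_1'(t_1)=\phi_2'(t_2)$ is constant. Finally, $\phi(t_0+v_1/2)=\phi(t_0-v_1/2)$ gives $a=0$. ∎

*The rank condition holds everywhere for the multinomial logit link if the elements of $v_1$ are distinct and nonzero.* To see this, note that $\Sigma(t+lv_1)^{-1}$ is proportional to $D_l+\mathbf 1\mathbf 1^\top$, where $D_l=\operatorname{diag}(e^{-t_i-lv_{1i}})$. If $\Gamma(t)A=0$, then each $A(D_l+\mathbf 1\mathbf 1^\top)$ is symmetric. Let $b_i\neq0$ be the diagonal entries of $D_0-D_{-1}$. Differencing in $l$ gives

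$$A_{ij}b_j=A_{ji}b_i,\qquad A_{ij}b_je^{-v_{1j}}=A_{ji}b_ie^{-v_{1i}}.$$

Hence $A$ is diagonal, and symmetry of $A\mathbf 1\mathbf 1^\top$ makes its diagonal entries equal.

CES cost shares with nonunit elasticity have the logit form after rescaling. On compact sets, the rank condition persists under small $C^1$ perturbations of the link that preserve symmetry. It fails for linear links, such as translog shares.

## 4 Estimation

Fix an integer $p>2+(d+d_W)/2$ and a constant $B$. Let $H^p$ be the $L_2$ Sobolev space, and let $\mathcal L$ be the set of maps $L:\mathcal Y\to\mathbb R^q$ with $\|L\|_{H^p}\le B$. Split the sample into two halves.

### 4.1 Estimation of the $r_j$

Cut $[0,1]^{d+d_W}$ into cubes of side $1/\lceil n^{1/(2p)}\rceil$. Let $\mathbf b$ be a Lebesgue orthonormal basis, built cube by cube, of the piecewise polynomials of degree less than $p$. Within a half sample, regress $Y$ on $\mathbf b(Z,W)$ using the observations with $V=v_j$. Set the fit to zero if the half sample average of $1\{V=v_j\}\mathbf b\mathbf b^\top$ has an eigenvalue below $1/(2B)$. Then integrate the fit over $w$.

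Call the result from the second half $\check r_j$. It is undersmoothed so that it can be plugged into functionals, as in Bickel and Ritov (2003).

Project the result from the first half onto piecewise polynomials of degree less than $p$ on cubes of side $1/\lceil n^{1/(2p+d)}\rceil$. Let $\hat r_j$ be a closest point in $L_2$ to this projection among maps $[0,1]^d\to\mathcal Y$ with $H^p$ norm at most $B$. For $j=0$, require also that the image of Lebesgue measure be at least $1/B$ times Lebesgue measure on $\mathcal A$. These sets of maps are compact.

### 4.2 Estimation of $\Lambda$ and $g$

Let $1/\eta$ be a common Lipschitz constant for $\mathcal L$. Fix a smooth function $\zeta$ with values in $[0,1]$ and compact support in $\mathcal A$, equal to one at all points of $\mathcal A$ at distance at least $\eta$ from its boundary. By the constraint on $\hat r_0$ and the Radon–Nikodym theorem, there is a weight $0\le\omega(z)\le B$, determined by $\hat r_0$, such that

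$$\int F(\hat r_0(z))\,\omega(z)\,dz=\int F(y)\zeta(y)\,dy\quad\text{for all bounded measurable }F.\tag{6}$$

For $L\in\mathcal L$ and a complex valued instrument $a$, define

$$\ell_j^L=L(\hat r_j)+DL(\hat r_j)(\check r_j-\hat r_j),\qquad \hat m_j(L;a)=\int a(\hat r_0)\,\{\ell_j^L-\ell_0^L-v_j\}\,\omega\,dz,$$

$$P(L)=\max_j\|L(\hat r_j)-L(\hat r_0)-v_j\|_2,$$

$$T_k(L)=\max_j\ \max_{M\in\{L,\,\mathrm{id}\}}\ \sup_{\|a\|_{H^{p-1}(\mathcal Y)}\le1}\big|\hat m_j\big(L;a\cdot(e_k\circ M)\big)\big|.$$

Let $K$ attain the minimum in (4). The estimator $\hat\Lambda$ is a measurable minimizer over $\mathcal L$ of

$$Q(L)=\delta_n^{-4}P(L)^4+\frac n{S(K)}\sum_{|k|_\infty<K}\lambda_k^{-2}T_k(L)^2,\tag{7}$$

and $\hat g=\hat\Lambda(\hat r_0)$. A minimizer exists because $\mathcal L$ is compact in $C^2$.

The *symmetric version* makes three changes. It sets every $\lambda_k$ to one in (4) and (7), uses only $M=\mathrm{id}$, and minimizes over the elements of $\mathcal L$ with symmetric Jacobian.

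### 4.3 Discussion

In the symmetric version, (7) is a convex program. In the general version the instruments move with the candidate, in the spirit of the continuous updating of Hansen, Heaton and Yaron (1996), and we make no claim about computing time. Neither version needs the design density to be known or smooth.

## 5 Risk Theory

Write $[f]_{\mathcal D}=\min_{c\in\mathbb R^q}\|f-c\|_{L_2(\mathcal D)}$.

**ASSUMPTION B.**

B1. *The $n\ge2$ observations are i.i.d., with $E(|Y|^4\mid V,Z,W)\le B$. The density of $(V,Z,W)$ with respect to counting measure times Lebesgue measure lies between $1/B$ and $B$.*

B2. *$p$ is an integer exceeding $2+(d+d_W)/2$. Each $R(v_j,\cdot,\cdot)$ has $H^p$ norm at most $B$. Also $\Lambda\in\mathcal L$ and $|\Lambda(y)-\Lambda(y')|\ge|y-y'|/B$.*

B3. *On $\mathcal A$, the image of Lebesgue measure under $r_0$ has a density between $1/B$ and $B$.*

From now on, constants depend only on $p,q,d,d_W,J,B$ and the three fixed sets, unless stated otherwise. They do not depend on $n$ or on the positions of the $v_j$.

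**THEOREM 2.** *Suppose the $v_j$ span $\mathbb R^q$ and $B$ is sufficiently large. With suprema over all models satisfying Assumptions A and B with this support,*

$$\inf_{\tilde\Lambda}\sup E[\tilde\Lambda-\Lambda]_{\mathcal A_0}^2\asymp\rho_n,\qquad \inf_{\tilde g}\sup E[\tilde g-g]_{\mathcal Z_0}^2\asymp\delta_n^2+\rho_n .$$

*The estimators of Section 4 attain both bounds. The same holds if the models are restricted to have symmetric $D\Lambda$.*

The theorem includes unidentified supports, for which $\rho_n$ does not tend to zero. Its last sentence shows that symmetry alone does not help in the worst case. Together with the rank condition, it removes the arithmetic entirely.

**ASSUMPTION C.** *$q\ge2$, $J=2$, and $D\Lambda$ is symmetric. For all $t_0\in\Lambda(\mathcal A_0)$, all $t\in\mathcal C_1(t_0)$ and all $A$ with trace zero, $|\Gamma(t)A|\ge|A|/B$.*

**THEOREM 3.** *Under Assumptions A, B and C, the symmetric version of the estimators satisfies*

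$$E[\hat\Lambda-\Lambda]_{\mathcal A_0}^2\le Cn^{-2p/(2p+q)},\qquad E[\hat g-g]_{\mathcal Z_0}^2\le Cn^{-2p/(2p+d)}.$$

These are the optimal rates of Stone (1982) for regression in $q$ and $d$ variables. They are the rates for the link when $g$ is known and for $g$ when the link is known. We call $\delta_n^2$ the *oracle rate*.

### 5.1 Efficiency

Let $\tilde r_j$ be any estimators with values in $\mathcal Y$ such that $\|\tilde r_j-r_j\|_2=O_p(\delta_n)$ and $\|\tilde r_j-r_j\|_\infty=o_p(1)$. Here and below, stochastic orders are uniform over the model. The $\hat r_j$ are an example. Let $\Omega_j(z)$ be uniformly bounded matrix weights, computed from the data, that sum to $I$. An oracle who knows the link can use

$$\bar g=\sum_j\Omega_j\{\Lambda(\tilde r_j)-v_j\}.$$

Take $q=1$, no $W$, and weights that estimate the normalized values of $\Pr(V=v_j\mid Z=z)\,h'(v_j+g(z))^2$. Then $\bar g$ is the linearized form of the local least squares benchmark of Lewbel and Linton. We call an estimator $\tilde g$ *oracle efficient* if $[\tilde g-\bar g]_{\mathcal Z_0}=o_p(\delta_n)$.

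**THEOREM 4.** *(a) Fix a support in the setting of Theorem 2. The oracle rate is attainable if and only if $S(K)=O(K^d)$. An oracle efficient estimator exists if and only if $S(K)=o(K^d)$. In that case one is obtained by replacing $\Lambda$ with $\hat\Lambda$ in $\bar g$.*

*(b) In the setting of Theorem 3, the same replacement is oracle efficient whenever $d>q$.*

**COROLLARY.** *In the setting of Theorem 2, the best order of $\rho_n$ over fixed supports of size $J$ is*

$$n^{-p/(p+q)}\ \ (J=q+2),\qquad (n/\log n)^{-2p/(2p+q)}\ \ (J=q+3),\qquad n^{-2p/(2p+q)}\ \ (J\ge q+4).$$

*For $J\ge q+4$, almost every support attains this order. The smallest possible values of $J$ are as follows.*

| | $d=q$ | $q<d<2q$ | $d=2q$ | $d>2q$ |
|---|---|---|---|---|
| Identification | $q+2$ | $q+2$ | $q+2$ | $q+2$ |
| Oracle rate | $q+4$ | $q+3$ | $q+2$ | $q+2$ |
| Oracle efficiency | no finite $J$ | $q+3$ | $q+3$ | $q+2$ |

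## 6 Extensions and Conclusions

The results bear on design. Under Assumption A, a homothetic technology is identified from the input levels $1,2,3$, but not from $1,2,4$. For $q=1$, values of $V$ proportional to $2^{j/(J-1)}$, $0\le j<J$, attain the best orders in the Corollary. Thus $1,\sqrt2,2$ give the oracle rate when $d\ge2$, and five such values give it when $d=1$.

Exact irrationality is not needed in a finite sample. Moving the points by $\epsilon$ changes $\lambda_k$ by $O(|k|\epsilon)$, and Theorem 2 is uniform in the support.

The upper bounds use the sampling model only through Lemma 1 below. They therefore extend to other functions $R$ whose first stage estimators satisfy that lemma. We have not treated pointwise limit distributions, lower smoothness, unknown $p$, or endogenous prices.

## 7 Appendix

We use these facts about bounded convex domains in $\mathbb R^q$ (Adams and Fournier 2003). Sobolev functions extend boundedly to $\mathbb R^q$. Since $p>2+q/2$, we have $H^p\subset C^2$ and $H^{p-1}\subset C^1$. Multiplication by an element of $H^{p-1}$ is bounded on $H^s$ for $0\le s\le p-1$. Finally,

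$$\|f\|_{H^s}\le C\|f\|_2^{1-s/p}\|f\|_{H^p}^{s/p},\qquad 0\le s\le p.\tag{8}$$

By the chain rule and induction on $s$, composition with $\Lambda$ or with $\bar h$ is bounded on $H^s$ for integers $0\le s\le p$.

By (2) and A3, $\Lambda(\mathcal A)+v_j\subset\Lambda(\mathcal Y)$. So for every $L\in\mathcal L$, the function $U_j=u_j\circ\Lambda$ is defined on $\mathcal A$. The functions $\phi$, $u_j$ and $U_j$ have bounded $H^p$ norms.

### 7.1 Steps common to both estimators

Put $\Delta=\max_j\|\hat r_j-r_j\|_2$.

**LEMMA 1.** *For nonrandom $a\in L_2$, $E|\int a(\check r_j-r_j)\,dz|^4\le C\|a\|_2^4/n^2$. Also $E\Delta^4\le C\delta_n^4$.*

*Proof.* It suffices to treat real $a$ and one element of $Y$. Let $N=O(n^{(d+d_W)/(2p)})$ be the number of cubes. The Gram matrix is block diagonal, with blocks of fixed size and mean at least $I/B$. Its summands have size and variance $O(N)$. By Bernstein's inequality, the fit is set to zero with probability at most $CNe^{-cn/N}\le Cn^{-2}$. That event contributes at most $C\|a\|_2^4/n^2$.

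Let $f$ be the residual from the $L_2$ projection of $R(v_j,\cdot,\cdot)$ on $\mathbf b$. Then $\|f\|_2^2\le C/n$ and $\|f\|_\infty\le C$. When the fit is not set to zero,

$$\int a(\check r_j-r_j)\,dz=\sum_{i:V_i=v_j}\gamma_i\{Y_i-R(V_i,Z_i,W_i)+f(Z_i,W_i)\}-\iint af\,dz\,dw.$$

Here the $\gamma_i$ depend only on the design, and the eigenvalue bound gives $\sum\gamma_i^2\le C\|a\|_2^2/n$. The sum involving the regression errors has conditional fourth moment at most $C(\sum\gamma_i^2)^2$. The other terms are handled by Cauchy–Schwarz, since $E\{\sum_i f(Z_i,W_i)^2\}^2\le C$. This proves the first claim.

Apply the first claim, on the first half sample, to the $O(n\delta_n^2)$ coefficients of the coarser projection. Its bias is $O(\delta_n)$, so by Minkowski's inequality its $L_2$ error has fourth moment $O(\delta_n^4)$. Passing to a closest point in a set that contains $r_j$ at most doubles the error. ∎

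Define the noise term

$$\xi_j(L;a)=\int a(\hat r_0)\{DL(\hat r_j)(\check r_j-r_j)-DL(\hat r_0)(\check r_0-r_0)\}\,\omega\,dz.$$

Let $N_k$ be the supremum of $|\xi_j(L;a\cdot(e_k\circ M))|$ over all $j$, $L\in\mathcal L$, $\|a\|_{H^{p-1}}\le1$ and $M\in\{\Lambda,\mathrm{id}\}$.

**LEMMA 2.** *$EN_k^2\le C/n$ for every $k$. For all $L\in\mathcal L$ and bounded $a$,*

$$\Big|\hat m_j(L;a)-\int a\,\zeta U_j\,dy-\xi_j(L;a)\Big|\le C\|a\|_\infty\{P(L)+\Delta\}^{2-1/p}.\tag{9}$$

*Proof.* Extend $a$ and the entries of $DL$ to functions of period two with bounded $H^{p-1}$ norm, and expand them in Fourier series. The term $\xi_j$ is bilinear in $a$ and $DL$. By Cauchy–Schwarz,

$$N_k^2\le C\sum_{l,l'\in\mathbb Z^q}(1+|l|)^{2-2p}(1+|l'|)^{2-2p}X_{kll'}.$$

Each $X_{kll'}$ is a sum of boundedly many terms $|\int b(\check r_j-r_j)\,dz|^2$, in which $b$ is bounded and depends on the data only through the first half sample. Lemma 1 gives $EX_{kll'}\le C/n$, and the weights are summable.

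For (9), Taylor's theorem gives

$$\ell_j^L=L(r_j)+DL(\hat r_j)(\check r_j-r_j)+O(|\hat r_j-r_j|^2).$$

The function $F_j=L(r_j)-L(r_0)-v_j$ has $L_2$ norm at most $P(L)+C\Delta$. It equals $U_j(r_0)$ wherever $r_0\in\mathcal A$. By B3 and (8),

$$\|DU_j\|_{L_2(\mathcal A)}\le C\{P(L)+\Delta\}^{1-1/p}.$$

Wherever $\hat r_0(z)\in\operatorname{supp}\zeta$,

$$F_j=U_j(\hat r_0)+DU_j(\hat r_0)(r_0-\hat r_0)+O(|\hat r_0-r_0|^2).$$

If $r_0(z)\in\mathcal A$, this is Taylor's theorem. Otherwise it holds because $|\hat r_0-r_0|\ge c$ and all the terms are bounded. Now integrate against $a(\hat r_0)\omega$ and use (6), applying Cauchy–Schwarz to the middle term. ∎

From here through Section 7.3, $\phi$, $u_j$ and $U_j$ refer to $L=\hat\Lambda$. Put

$$\varepsilon_k=T_k(\hat\Lambda)+N_k+\{P(\hat\Lambda)+\Delta\}^{2-1/p},\qquad \mathcal E^2=K^{-2p}+\sum_{|k|_\infty<K}\lambda_k^{-2}\varepsilon_k^2 .$$

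**LEMMA 3.** *For either version of the estimator, with its own $\lambda_k$ and $\rho_n$, we have $E\mathcal E^2\le C\rho_n$. For every $t_0\in\Lambda(\mathcal A_0)$,*

$$\|U_j\|_{L_2(\mathcal A_0)}+\|u_j\|_{L_2(\mathcal C_2(t_0))}\le C\mathcal E.\tag{10}$$

*Proof.* The true $\Lambda$ leaves no residual in (2). Hence $P(\Lambda)\le C\Delta$ and, by (9), $T_k(\Lambda)\le N_k+C\Delta^{2-1/p}$. Since $2p\ge d+2$, we have $\delta_n^{4-2/p}\le1/n$. Therefore $EQ(\hat\Lambda)\le EQ(\Lambda)\le C$. This gives

$$EP(\hat\Lambda)^4\le C\delta_n^4,\qquad E\sum_{|k|_\infty<K}\lambda_k^{-2}T_k(\hat\Lambda)^2\le CS(K)/n,$$

and the first claim follows.

The function $\zeta U_j$ has a periodic extension that is bounded in $H^p$. By (9) with $a=e_k$, its $k$th Fourier coefficient is at most $C\varepsilon_k$. The frequencies with $|k|_\infty\ge K$ contribute at most $CK^{-2p}$ to its squared norm. Since $\lambda_k\le1$, we get $\|\zeta U_j\|_2\le C\mathcal E$.

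Finally, $\zeta=1$ on $\bar h(\mathcal C_2(t_0))$. Indeed, $\Lambda$ maps the boundary of $\mathcal A$ outside $\mathcal C_3(t_0)$ and has Lipschitz constant $1/\eta$. A change of variables gives (10). ∎

Both upper bounds now reduce to the deterministic inequality

$$[\phi]_{\mathcal C_1(t_0)}\le C\mathcal E\quad\text{for every }t_0\in\Lambda(\mathcal A_0).\tag{11}$$

To see this, note that $\hat\Lambda-\Lambda=\phi\circ\Lambda$. So (11) puts $\hat\Lambda-\Lambda$ within $C\mathcal E$ of a constant, in $L_2$, on each ball of radius $\eta$ centered in $\mathcal A_0$. Cover the connected set $\mathcal A_0$ by a fixed finite family of such open balls, and compare the constants on their overlaps. This gives $[\hat\Lambda-\Lambda]_{\mathcal A_0}\le C\mathcal E$. By B3 and the Lipschitz property of $\hat\Lambda$, we then have $[\hat g-g]_{\mathcal Z_0}\le C(\mathcal E+\Delta)$.

We now fix $t_0$ and write $\mathcal C_s=\mathcal C_s(t_0)$.

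### 7.2 Proof of Theorem 3

Here $S(K)=(2K-1)^q$, so $\rho_n\asymp n^{-2p/(2p+q)}\le\delta_n^2$. It remains to prove (11).

Let $H^{-s}$ be the dual of $H_0^s(\mathcal C_1)$. Nečas (1966) proved that $\|f\|_2\le C(\|f\|_{H^{-2}}+\|D^2f\|_{H^{-2}})$ on bounded Lipschitz domains. Since $L_2$ embeds compactly in $H^{-2}$, it follows that

$$\min_{\ell\text{ affine}}\|f-\ell\|_{L_2(\mathcal C_1)}\le C\|D^2f\|_{H^{-2}}.\tag{12}$$

Write $D\phi=G+aI$, where $G$ has trace zero. Then $\Gamma(t)G(t)=\Gamma(t)D\phi(t)$. By (3),

$$D\phi(t)=D\phi(t+v_1)-Du_1(t)=D\phi(t-v_1)+Du_1(t-v_1).$$

Apply (5) at $t-v_1$, $t$ and $t+v_1$. This shows that $\Gamma(t)G(t)$ is a linear function of $Du_1(t)$ and $Du_1(t-v_1)$, with bounded Lipschitz coefficients.

By Assumption C, the restriction of $\Gamma(t)$ to trace zero matrices has the left inverse $(\Gamma^*\Gamma)^{-1}\Gamma^*$, which is bounded and Lipschitz in $t$. Multiplication by a bounded Lipschitz function is bounded on $H^{-1}$. Hence (10) gives

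$$\|G\|_{H^{-1}}\le C\|u_1\|_{L_2(\mathcal C_2)}\le C\mathcal E.$$

Given $j$, choose $i\ne j$, which is possible because $q\ge2$. Equality of the mixed partials of $\phi_i$ gives

$$\partial_ja=\partial_iG_{ij}-\partial_jG_{ii}.$$

So every second derivative of $\phi$ is a fixed linear combination of first derivatives of $G$, and $\|D^2\phi\|_{H^{-2}}\le C\mathcal E$. By (12),

$$\phi(t)=At+c+f(t),\qquad \|f\|_{L_2(\mathcal C_1)}\le C\mathcal E.$$

The trace zero part of the constant matrix $A$ equals $G$ minus the trace zero part of $Df$. Taking $H^{-1}$ norms shows that it is at most $C\mathcal E$.

On $\mathcal C_{1/2}(t_0-v_1/2)$ we have $Av_1=u_1(t)-f(t+v_1)+f(t)$, so $|Av_1|\le C\mathcal E$. Since $|v_1|\ge1$, the two bounds give $|A|\le C\mathcal E$. This proves (11). ∎

### 7.3 The upper bounds in Theorem 2

Let $\varrho=[\phi]_{\mathcal C_2}$. This quantity is bounded, and we may assume it is positive.

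*Step 1: periodization.* Let $\chi$ be a translate of a fixed smooth function, supported in $\mathcal C_1$, with $\sum_{l\in\mathbb Z^q}\chi(t+l)=1$. The periodic function $\phi^\circ(t)=\sum_l(\chi\phi)(t+l)$ is bounded in $H^p$ on a period cell. Its Fourier coefficients are $c_k=\int\chi\phi e_k\,dt$. For $t\in\mathcal C_2$,

$$\phi^\circ(t)-\phi(t)=\sum_l\chi(t+l)\{\phi(t+l)-\phi(t)\}.\tag{13}$$

For each $l$, fix a lattice path from $0$ to $l$ that is monotone in every coordinate. When $\chi(t+l)\ne0$, the translate of this path by $t$ stays in $\mathcal C_2$. So the difference in braces telescopes into boundedly many terms $\pm u_i(t+l')$, with $i\le q$, $l'\in\mathbb Z^q$ and $t+l'\in\mathcal C_2$. By (10), $\|\phi^\circ-\phi\|_{L_2(\mathcal C_2)}\le C\mathcal E$. Thus, for every integer $K'\ge1$,

$$\varrho^2\le C\Big\{\mathcal E^2+\sum_{0<|k|_\infty<K'}|c_k|^2+K'^{-2p}\Big\}.\tag{14}$$

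*Step 2: the coefficients as moments.* Put $\beta_j=\chi(\cdot-v_j)-\chi$, which is supported in $\mathcal C_2$. A change of variables gives

$$\int\chi u_je_k\,dt=(e^{2\pi \mathrm ik^\top v_j}-1)c_k+e^{2\pi \mathrm ik^\top v_j}\int\beta_j\phi e_k\,dt.$$

The integer translates of $\beta_j$ sum to zero, so $\int\beta_j\phi^\circ e_k\,dt=0$. We may therefore replace $\phi$ by $\phi-\phi^\circ$ in the last integral and insert the telescoped form of (13). Since $|e^{2\pi\mathrm ix}-1|\ge4\operatorname{dist}(x,\mathbb Z)$, we obtain

$$\lambda_k|c_k|\le C\max_{j,b}\Big|\int b\,u_je_k\,dt\Big|,\qquad k\ne0.\tag{15}$$

Here $b$ ranges over boundedly many smooth functions that are supported in $\mathcal C_2$ and have bounded $C^p$ norms.

*Step 3: changing instruments.* Substitute $t=\Lambda(y)$. The integral in (15) becomes

$$\int\tilde b\,(e_k\circ\Lambda)\,\zeta U_j\,dy,\qquad \tilde b=(b\circ\Lambda)|\det D\Lambda|,$$

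and $\tilde b$ is bounded in $H^{p-1}$. By (9), this integral differs from $\hat m_j(\hat\Lambda;\tilde b\cdot(e_k\circ\Lambda))$ by at most $C\varepsilon_k$. Now

$$\tilde b\cdot(e_k\circ\Lambda)=a_k\cdot(e_k\circ\hat\Lambda),\qquad a_k=\{(b\,e^{2\pi\mathrm ik^\top\phi})\circ\Lambda\}\,|\det D\Lambda|.$$

Let $c$ be the mean of $\phi$ on $\mathcal C_2$. By (8), $\|\phi-c\|_{H^{p-1}(\mathcal C_2)}\le C\varrho^{1/p}$. The constant $c$ contributes only a factor of modulus one to $a_k$. Expanding the exponential in the algebra $H^{p-1}$ gives $\|a_k\|_{H^{p-1}}\le C\exp(C|k|\varrho^{1/p})$. The definition of $T_k(\hat\Lambda)$ now yields

$$\lambda_k|c_k|\le C\exp(C|k|\varrho^{1/p})\,\varepsilon_k .$$

*Step 4: choice of cutoff.* Insert this in (14). For some constant $C_1$ and all $1\le K'\le K$,

$$\varrho^2\le C_1\{\exp(C_1K'\varrho^{1/p})\,\mathcal E^2+K'^{-2p}\}.$$

Take $K'=\min\{K,\lceil(2C_1)^{1/(2p)}\varrho^{-1/p}\rceil\}$. Then $K'\varrho^{1/p}\le C$ and $C_1K'^{-2p}\le C_1\mathcal E^2+\varrho^2/2$. Hence $\varrho\le C\mathcal E$, which implies (11). ∎

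### 7.4 The lower bounds in Theorem 2

*A family of models.* Let $V,Z,W$ be independent and uniform, and let $Y-R$ be standard normal and independent of them.

The interior of $\mathcal Y$ is diffeomorphic to $\mathbb R^q$. So there is a smooth diffeomorphism $\Phi$ from $\mathbb R^q$ onto it with $\Phi([0,1]^q)\supset\mathcal A$. Put $r_0(z)=\Phi(z_1,\dots,z_q)$.

Let $\Lambda_0(y)=\beta(y-y_0)$, with $y_0$ interior to $\mathcal A_0$, and write $x=x(z)=\Lambda_0(r_0(z))$. Take the scalar $\beta$ so large that

$$[0,1]^q\subset\Lambda_0(\mathcal A_0),\qquad \Lambda_0(\mathcal A_0)+[-4,4]^q\subset\Lambda_0(\mathcal A),\qquad x(z)+[-2,2]^q\subset\Lambda_0(\mathcal Y)\ \text{ for all }z.$$

Let $K$ now be any positive integer. Let $\mathcal K\subset\{k:0<|k|_\infty\le K\}$ contain at most one of each pair $\pm k$. For a small constant $\kappa\le1$, suppose that

$$0<s^2\le\kappa\min\Big\{K^{-2p},\ n^{-1}\sum_{k\in\mathcal K}\lambda_k^{-2}\Big\}.\tag{16}$$

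Then we can choose $\vartheta_k\ge0$ with $\sum\vartheta_k^2=s^2$ and $\lambda_k^2\vartheta_k^2\le\kappa/n$. For signs $\sigma\in\{\pm1\}^{\mathcal K}$, define

$$\varphi_\sigma=\sum_{k\in\mathcal K}\sigma_k\vartheta_kf_k,\qquad f_k(x)=\sqrt2\,\frac k{|k|}\sin(2\pi k^\top x),$$

$$\psi_\sigma=\mathrm{id}+\varphi_\sigma,\qquad\Lambda_\sigma=\psi_\sigma\circ\Lambda_0,\qquad g_\sigma=\psi_\sigma(x),\qquad h(t,w)=\Lambda_\sigma^{-1}(t).$$

On a period cell, $\|\varphi_\sigma\|_{H^p}^2\le C\kappa$. For small $\kappa$, both $|\varphi_\sigma|$ and $|D\varphi_\sigma|$ are at most $1/2$. Thus $\psi_\sigma$ is a diffeomorphism whose inverse has Lipschitz constant 2. Each $D\Lambda_\sigma$ is symmetric. The regressions are $r_j=\Lambda_0^{-1}(\mu_j^\sigma(x))$, where

$$\mu_j^\sigma(x)=\psi_\sigma^{-1}(v_j+\psi_\sigma(x)).$$

The choice of $\beta$ gives Assumption A. The composition bounds give Assumption B once $B$ is large.

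*Closeness of neighbors.* From the definition of $\mu_j^\sigma$,

$$|\varphi_\sigma(\mu_j^\sigma(x))-\varphi_\sigma(x)|=|\mu_j^\sigma(x)-x-v_j|\le2|\varphi_\sigma(x+v_j)-\varphi_\sigma(x)|.\tag{17}$$

By Parseval's identity, the right side has squared $L_2(dz)$ norm at most $C\sum\lambda_k^2\vartheta_k^2\le C\kappa K^q/n$.

If $\sigma'$ differs from $\sigma$ only at $k$, then

$$|\mu_j^{\sigma'}(x)-\mu_j^\sigma(x)|\le4\vartheta_k|f_k(\mu_j^\sigma(x))-f_k(x)|\le C\vartheta_k\{\lambda_k+K|\mu_j^\sigma(x)-x-v_j|\}.$$

So the Kullback–Leibler divergence between the two samples is at most

$$Cn\vartheta_k^2\{\lambda_k^2+\kappa K^{q+2}/n\}\le C\kappa,$$

where we used $\vartheta_k^2\le K^{-2p}$ and $2p\ge q+2$.

For small $\kappa$, Assouad's lemma (Tsybakov 2009) applies. For any estimates $\hat\sigma$, the loss $\mathcal H=\sum\vartheta_k^21\{\hat\sigma_k\ne\sigma_k\}$ satisfies

$$\max_\sigma E_\sigma\mathcal H\ge s^2/4.\tag{18}$$

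Let $\hat F(z)$ be any estimator of $\varphi_\sigma(x(z))$. Average it over $z_{q+1},\dots,z_d$, view it as a function of $x\in[0,1]^q$, and let $\hat\sigma_k$ be the sign of its coefficient on $f_k$. The $f_k$ are orthonormal and orthogonal to constants, so

$$[\hat F-\varphi_\sigma(x)]_{\mathcal Z_0}^2\ge c\mathcal H.\tag{19}$$

Take $\hat F=\tilde g-x$ or $\hat F=\tilde\Lambda(r_0)-x$. This shows that both minimax risks are at least $cs^2$.

*Choice of $K$.* Let $K$ be the least positive integer with $S(K+1)/n\ge(K+1)^{-2p}$. Then $S(K)/n\le K^{-2p}$, which also holds when $K=1$. Hence

$$\rho_n\le2\min\{K^{-2p},\,S(K+1)/n\}.$$

A maximal $\mathcal K$ has $\sum_{\mathcal K}\lambda_k^{-2}\ge S(K+1)/4$. So $s^2=\kappa\rho_n/8$ satisfies (16), and both risks are at least $c\rho_n$.

*The term $\delta_n^2$.* Keep the link at $\Lambda_0$. Fix a closed cube, interior to $[0,1]^d$, that $r_0$ maps into the interior of $\mathcal A_0$. Within this cube, add to $r_0$ an array of order $n\delta_n^2$ disjoint smooth bumps with arbitrary signs. Each bump has mean zero, width of order $n^{-1/(2p+d)}$, and height $c\delta_n$.

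The perturbation is small in $H^p$, and hence in $C^1$. Each section in $(z_1,\dots,z_q)$ therefore remains a diffeomorphism onto the same image. Assumptions A and B are preserved, and $\mathcal Z_0$ is unchanged. Changing one sign costs a divergence of order $c^2$, so Assouad's lemma gives risk at least $c'\delta_n^2$. ∎

### 7.5 Proofs of Theorem 4 and the Corollary

Constants may now depend on the support and on the bound for the $\Omega_j$.

*Counting small divisors.* Put $\nu=J-q-1$, and let $N(K,\epsilon)$ count the $k$ with $0<|k|_\infty<K$ and $\lambda_k\le\epsilon$. Then

$$S(K)=1+2\int_0^\infty\epsilon^{-3}N(K,\epsilon)\,d\epsilon.$$

Map each $k\in\{0,\dots,K-1\}^q$ to $(k^\top v_j)_{j>q}$ modulo one. Cut the torus into $\lceil1/\epsilon\rceil^\nu$ equal cubes and take differences within the fullest cube. This gives

$$N(K,\epsilon)\ge K^q(\epsilon/2)^\nu-1,\qquad0<\epsilon\le1.\tag{20}$$

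Integrate over $4K^{-q/\nu}\le\epsilon\le1$. We find that $S(K)$ is at least of order $K^{2q}$, $K^q\log K$ and $K^q$ when $\nu=1$, $\nu=2$ and $\nu\ge3$ respectively. If $\nu=0$, then $S(2)=\infty$.

In the other direction, suppose that $\lambda_k\ge c|k|_\infty^{-\tau}$ for all $k\ne0$. Then $N(K,\epsilon)=0$ for $\epsilon<cK^{-\tau}$. Two distinct counted vectors satisfy $\lambda_{k-k'}\le2\epsilon$, so they are at least $(c/(2\epsilon))^{1/\tau}$ apart. Thus $N(K,\epsilon)\le CK^q\min\{1,\epsilon^{q/\tau}\}$. It follows that $S(K)=O(K^{\max(q,2\tau)})$, with an extra factor $\log K$ when $2\tau=q$.

Supports with $\tau=q/\nu$ exist: they are the badly approximable systems of linear forms (Schmidt 1969). For $q=1$, any basis $1,\alpha_1,\dots,\alpha_\nu$ of a real number field gives one (Schmidt 1980, Chapter II). This covers the designs in Section 6. By the Borel–Cantelli lemma, almost every support admits every $\tau>q/\nu$, and so admits some $\tau<q/2$ when $\nu\ge3$. The Corollary follows from these bounds and Theorems 1, 2 and 4.

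*The oracle rate.* If $S(K)=O(K^d)$, take $K=\lceil n^{1/(2p+d)}\rceil$ in (4). Conversely, suppose that $\rho_n=O(\delta_n^2)$. The minimizers $K_n$ in (4) then satisfy $K_n\ge cn^{1/(2p+d)}$ and $S(K_n)\le Cn^{d/(2p+d)}$. Since $S$ is nondecreasing, $S(K)=O(K^d)$.

*Sufficiency for oracle efficiency.* If $S(K)=o(K^d)$, then taking $K$ to be an arbitrarily large multiple of $n^{1/(2p+d)}$ shows that $\rho_n=o(\delta_n^2)$. The same conclusion holds in part (b).

Let $F=\hat\Lambda-\Lambda-c$, where $c$ is the best constant on $\mathcal A_0$. By Section 7.1, $F$ and the $U_j$ are $o_p(\delta_n)$ in $L_2(\mathcal A_0)$. By (8), they are $o_p(1)$ in $C^1(\mathcal A_0)$. The identity

$$F(\bar h(\Lambda(y)+v_j))=F(y)+U_j(y)$$

then gives $\|F(r_j)\|_{L_2(\mathcal Z_0)}=o_p(\delta_n)$ and $\sup_{\mathcal Z_0}|DF(r_j)|=o_p(1)$. By Taylor's theorem,

$$|F(\tilde r_j)|\le|F(r_j)|+|DF(r_j)|\,|\tilde r_j-r_j|+C|\tilde r_j-r_j|^2.$$

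This is $o_p(\delta_n)$ in $L_2(\mathcal Z_0)$. The feasible estimator differs from $\bar g+c$ by $\sum_j\Omega_jF(\tilde r_j)$, so it is oracle efficient.

*Necessity.* Suppose that $S(K)\ge aK^d$ for some $a>0$ and infinitely many $K$. Along these values take $n=K^{2p+d}$, so that $\delta_n=K^{-p}$.

Fix $\epsilon\in(0,1)$, and let $\mathcal K$ contain one of each pair $\pm k$ counted by $N(K,\epsilon)$. The uncounted terms of $S(K)$ total at most $(2K)^q\epsilon^{-2}$. By (20), for large $K$ the counted terms total at least a fixed fraction of this amount. Hence $\sum_{\mathcal K}\lambda_k^{-2}\ge c_\epsilon S(K)$. So (16) holds with $s=c_\epsilon'\delta_n$, for some $c_\epsilon'>0$ that does not depend on $K$.

In the resulting family of models,

$$\bar g-\sum_j\Omega_j\{\Lambda_0(\tilde r_j)-v_j\}=\sum_j\Omega_j\,\varphi_\sigma(\Lambda_0(\tilde r_j)).$$

We have $\|D\varphi_\sigma\|_\infty\le CK^{1+q/2-p}\to0$ and $\sum\lambda_k^2\vartheta_k^2\le\epsilon^2s^2$. By (17), the right side is within $C\epsilon s+o_p(s)$ of $\varphi_\sigma(x)$ in $L_2$, where $C$ does not depend on $\epsilon$.

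The sum subtracted on the left is observable. If $\tilde g$ were oracle efficient, subtracting that sum from $\tilde g$ would give an estimator $\hat F$ with

$$[\hat F-\varphi_\sigma(x)]_{\mathcal Z_0}\le C\epsilon s+o_p(s).$$

Since $\mathcal H\le s^2$, inequality (19) would give $\max_\sigma E_\sigma\mathcal H\le\{C\epsilon^2+o(1)\}s^2$. For small $\epsilon$ this contradicts (18). ∎
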